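\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}

\title{A Short Proof for Approximate Nearest Neighbors in Limited Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits must be kept about $n$ points in Euclidean space in order to name a $(1+\epsilon)$-approximate nearest neighbor of a query that arrives later. Indyk and Wagner (2018) showed that $O(\epsilon^{-2}n\log(n)\log(1/\epsilon))$ bits suffice for polynomially bounded integer coordinates. We give a short proof of their theorem. The sketch is an unordered list of at most $6n$ hashed grid cells, each labeled by a data point, and a query returns the label of the closest cell it recognizes. We also correct the stated dependence on the failure probability when that probability is super-polynomially small. A separate argument, given in an appendix, removes the factor $\log(1/\epsilon)$.
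\end{abstract}

\section{Introduction}

Let $X$ be a set of $n$ points in $\{-\Phi,\ldots,\Phi\}^d$. A point of $X$ is a $(1+\epsilon)$-approximate nearest neighbor of a query $y$ if its distance from $y$ is within a factor $1+\epsilon$ of the smallest possible. The goal is to replace $X$ by a short bit string, a \emph{sketch}, from which the index of such a point can be found.

Table~\ref{tbl} lists the known bounds. Dimension reduction \cite{JL84} leaves $O(\epsilon^{-2}\log n)$ coordinates per point, each of logarithmic length. Indyk and Wagner brought the cost down to $O(\log(1/\epsilon))$ bits per coordinate, first for distances within $X$ \cite{IW17} and then for nearest neighbors of new queries \cite{IW18}. The latter proof builds on the former. It compresses the paths of a hierarchical clustering tree, encodes cluster centers by chains of quantized displacements, and decodes the tree one piece at a time. A simpler quadtree version, based on \cite{IRW17}, loses a factor of $\log\log n$.

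\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Bits per point & Supports \\
\hline
\cite{JL84} & $\epsilon^{-2}\log^2 n$ & distances from a new query \\
\cite{IW17} & $\epsilon^{-2}\log n\log(1/\epsilon)$ & distances within $X$ \\
\cite{IW22} & $\epsilon^{-2}\log n$ & distances within $X$ \\
\cite[Appendix D]{IW18} & $\epsilon^{-2}\log n\,(\log\log n+\log(1/\epsilon))$ & nearest neighbor \\
\cite{IW18}, reproved here & $\epsilon^{-2}\log n\log(1/\epsilon)$ & nearest neighbor \\
Appendix~\ref{sec:opt} & $\epsilon^{-2}\log n$ & nearest neighbor \\
\hline
\end{tabular}
\caption{Sketch sizes up to constant factors, when $d$, $\Phi$ and the inverse failure probability are polynomial in $n$.}
\label{tbl}
\end{table}

For $q\le n$ queries and total failure probability $\delta$, the size stated in \cite[Theorem 1.1]{IW18} is
\begin{equation}\label{eq:iw}
O\left(n\left(\frac{\log n\cdot\log(1/\epsilon)}{\epsilon^2}+\log\log\Phi+\log\frac q\delta\right)+d\log\Phi+\log\frac q\delta\cdot\log\frac{\log(q/\delta)}{\epsilon}\right).
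\end{equation}
One correction is needed. The proof there applies its Lemma 3.7 in dimension $O(\epsilon^{-2}\log(qn/\delta))$, so it yields \eqref{eq:iw} with $\log(n/\delta)$ in place of $\log n$. The two bounds agree if $\delta\ge n^{-O(1)}$ or if $\epsilon$ is constant. For unrestricted parameters \eqref{eq:iw} is false, as Theorem~\ref{thm:lb} shows.

\paragraph{Our results}
Our main contribution is a short proof of the Indyk--Wagner theorem, so corrected, for all values of the parameters and with slightly smaller additive terms. Like theirs, the sketch is explicit and uses private randomness.

\begin{theorem}\label{thm:main}
The all-nearest-neighbors problem (Section~\ref{sec:formal}) has a sketch of
\[
O\left(n\left(\frac{\log(n/\delta)\cdot\log(1/\epsilon)}{\epsilon^2}+\log\log\Phi\right)+d+\log\frac1\delta\cdot\log\log\frac1\delta\right)\ \text{bits.}
\]
\end{theorem}

Sections~\ref{sec:sketch} and~\ref{sec:ann} contain the whole proof. Beyond textbook facts, it uses only the Johnson--Lindenstrauss lemma.

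The two appendices are not needed for this proof. They address how much of the uncorrected bound is true. The first removes the factor $\log(1/\epsilon)$, at the price of a non-explicit choice of random strings. In particular, it extends \eqref{eq:iw} to the range $\log(1/\delta)=O(\log n\log(1/\epsilon))$.

\begin{theorem}\label{thm:opt}
The all-nearest-neighbors problem has a sketch of
$O\big(n(\epsilon^{-2}\log(n/\delta)+\log\log\Phi)+\log d\big)$ bits.
\end{theorem}

The second shows that this dependence on $\delta$ cannot be improved.

\begin{theorem}\label{thm:lb}
Let $s\ge2$ be an integer, $t$ a positive multiple of $8$, and $n$ an even integer with $2s^2t<n\le2^t$. For $q=1$, $d=2s^2t+1$, $\Phi=n^2$, $\epsilon=1/(10s)$ and $\delta=2^{-3t}$, every sketch for the all-nearest-neighbors problem has $\Omega(ns^2t)=\Omega(n\epsilon^{-2}\log(n/\delta))$ bits.
\end{theorem}

For $t=s$ and $n=4s^3$ this is $\Omega(n^2)$, whereas \eqref{eq:iw} is $O(n^{5/3}\log^2n)$.

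\paragraph{Our techniques}
We keep one idea from \cite{IW18}: a grid cell near the query can be recovered from a short hash, by trying all nearby cells. There it locates the root of a subtree, from which the other nodes are decoded. Here it is the only decoding step. A recovered cell containing $x$ certifies an upper bound on $\norm{y-x}$, and we return the point with the best certificate.

This rule does not require an accurate estimate of the distance to the nearest neighbor. It requires only that each \emph{wrong} answer $b$ be beaten by some certificate, so we may choose the scale according to $b$. In a net of $X$ with resolution somewhat below $\epsilon\norm{y-b}$, the point $b$ and the true nearest neighbor have different representatives, at distance at most $2\norm{y-b}$. Hence it is enough to store a net point at the scales where another net point is nearby. With scales spaced by a factor of about $1/\epsilon$, this happens at most $6n$ times in total.

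Hierarchies of nets, and the saving from omitting scales at which a point is isolated, are familiar from doubling metrics \cite{KL04,HM06}. Answering queries from a small family of labeled balls or cells is the idea behind approximate Voronoi diagrams \cite{Har01,AM02,SSS06}. Our observation is that these ideas, combined with hashing, make the tree and its displacement encoding unnecessary.

The theorems concern space only. In the reduced dimension $k$, our query algorithm tries $(1/\epsilon)^{O(k)}$ cells per hash, compared with $2^{O(k)}$ in \cite{IW18}. We do not treat the distance estimation results of that paper.

\section{Formal Problem Statement}\label{sec:formal}

We use the one-way communication model of \cite{IW18}. Alice holds $X=\{x_1,\ldots,x_n\}$ and Bob holds $y_1,\ldots,y_q$, where $q\le n$ and all points lie in $\{-\Phi,\ldots,\Phi\}^d$. Both know $n,q,d,\Phi$ and $\epsilon,\delta\in(0,1)$, and they share no randomness.

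\paragraph{All-nearest-neighbors:}
Alice sends one message, the sketch. Bob then outputs indices $i_1,\ldots,i_q$. For every input, with probability at least $1-\delta$, they must satisfy
\[
\norm{y_j-x_{i_j}}\le(1+\epsilon)\min_{x\in X}\norm{y_j-x}\qquad\text{for all }j.
\]

We call $b\in X$ \emph{wrong} for $y$ if $\norm{y-b}>(1+\epsilon)\min_{x\in X}\norm{y-x}$. Norms are Euclidean. Logarithms are in base $2$, and inside $O(\cdot)$ they are taken to be at least $1$.

\section{Basic Sketch}\label{sec:sketch}

We first describe a sketch whose size is linear in $d$. The dimension is reduced at the end of Section~\ref{sec:ann}. Let $B=\lceil4/\epsilon\rceil$.

\subsection{Nets}\label{sec:nets}

Let $h$ be the least integer with $B^h\ge2\sqrt d\,\Phi$, and set $N_\ell=\{x_1\}$ for $\ell\ge h$. For $\ell=h-1,\ldots,-1$, form $N_\ell$ by starting from $N_{\ell+1}$ and adding, as long as possible, a point of $X$ at distance more than $B^\ell$ from all those already chosen. Thus for every $\ell\ge-1$:
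\begin{itemize}
\item $N_{\ell+1}\subseteq N_\ell$;
\item distinct points of $N_\ell$ are more than $B^\ell$ apart;
\item every point of $X$ is within distance $B^\ell$ of $N_\ell$.
\end{itemize}
A pair $(a,\ell)$ with $a\in N_\ell$ is \emph{crowded} if some other point of $N_\ell$, called a \emph{witness}, is within distance $\frac12B^{\ell+3}$ of $a$.

\begin{lemma}\label{lmm:count}
There are at most $6n$ crowded pairs.
\end{lemma}
\begin{proof}
Let $S_\ell=N_\ell\setminus N_{\ell+3}$. If $(a,\ell)$ is crowded, then $a\in S_\ell$ or $a\in N_{\ell+3}$. Points of $N_{\ell+3}$ are more than $B^{\ell+3}$ apart, so their witnesses lie in $S_\ell$, and no two of them share a witness. Hence level $\ell$ has at most $2|S_\ell|$ crowded pairs. Since the nets are nested, each point belongs to at most three of the sets $S_\ell$.
\end{proof}

\subsection{Hashed Cells}

Partition $\R^d$ into a fixed grid of half-open cubes with side $B^\ell/\sqrt d$, and hence diameter $B^\ell$. The cubes that meet $[-\Phi,\Phi]^d$ are the \emph{cells of level $\ell$}. Each level $\ell\ge-1$ has at most $2^w$ cells, where $w=\lceil d\log(2\sqrt d\,B\Phi+2)\rceil$. Number them lexicographically, starting from $0$.

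We hash by a random prime, as in \cite{KR87}. Let
\[
P=\lceil 6nqw(5B^2)^d/\delta\rceil.
\]
Alice draws $p$ uniformly from the primes up to $P^2$, of which there are at least $P$. The \emph{hash} of a cell is its number modulo $p$. A positive integer below $2^w$ has at most $w$ prime divisors, so two different cells of one level have equal hashes with probability at most $w/P$.

\subsection{Sketch Size}

The sketch consists of $p$ and one \emph{record} $(i,\ell,f)$ for each crowded pair $(a,\ell)$. Here $i$ is the least index with $x_i=a$ (so repeated points are allowed), and $f$ is the hash of the level-$\ell$ cell containing $a$. A record takes $O(\log n+\log h+\log P)$ bits. By Lemma~\ref{lmm:count}, the total is
\begin{equation}\label{eq:size}
O\big(n\,(d\log(1/\epsilon)+\log(n/\delta)+\log\log\Phi)\big)\ \text{bits.}
\end{equation}

\section{Approximate Nearest Neighbor Search}\label{sec:ann}

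Given a query $y$, the \emph{score} of a cell $Q$ is $\sup_{z\in Q}\norm{y-z}$. A cell of level $\ell$ is \emph{visible} if its score is at most $B^{\ell+2}$.

\paragraph{Query algorithm:}
\begin{enumerate}
\item For each record $(i,\ell,f)$, find all visible cells of level $\ell$ with hash $f$. Call each of them a \emph{match} with label $i$.
\item Return the label of a match with the smallest score. If there are no matches, return $1$.
\end{enumerate}

\paragraph{Analysis.}
We show that all matches are genuine, and that every wrong answer is beaten by a match.

\begin{lemma}\label{lmm:sound}
With probability at least $1-\delta$, for all $q$ queries, every match with label $i$ contains $x_i$.
\end{lemma}
\begin{proof}
A ball of radius $R$ in $\R^d$ has volume at most $(2\pi e/d)^{d/2}R^d\le(5R/\sqrt d)^d$. The visible cells of level $\ell$ are disjoint, have volume $(B^\ell/\sqrt d)^d$ each, and lie in a ball of radius $B^{\ell+2}$. So there are at most $(5B^2)^d$ of them. For a record $(i,\ell,f)$, each one that does not contain $x_i$ has hash $f$ with probability at most $w/P$. A union bound over queries, records and visible cells gives failure probability at most $q\cdot6n\cdot(5B^2)^d\cdot w/P\le\delta$.
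\end{proof}

\begin{lemma}\label{lmm:beat}
If $b\in X$ is wrong for $y$, then some match has score less than $\norm{y-b}$.
\end{lemma}
\begin{proof}
Let $T=\norm{y-b}$. As $y$ and $b$ are distinct integer vectors, $T\ge1$. Choose $\ell\ge-1$ with $B^{\ell+1}\le T<B^{\ell+2}$, and put $r=B^\ell\le\epsilon T/4$. A true nearest neighbor $x^*$ of $y$ satisfies
\[
\norm{y-x^*}<\frac{T}{1+\epsilon}\le\Big(1-\frac\epsilon2\Big)T\le T-2r.
\]
Take $a,a'\in N_\ell$ within distance $r$ of $x^*$ and $b$, respectively. Then
\[
\norm{y-a}<T-r\le\norm{y-a'}\le T+r.
\]
Hence $a\ne a'$ and $\norm{a-a'}<2T<\frac12B^{\ell+3}$. So $(a,\ell)$ is crowded and has a record. The level-$\ell$ cell containing $a$ has score at most $\norm{y-a}+r<T<B^{\ell+2}$. It is therefore visible, and it is the required match.
\end{proof}

Assume the event of Lemma~\ref{lmm:sound}, and let $x_i$ be wrong for a query $y$. Every match with label $i$ has score at least $\norm{y-x_i}$, while Lemma~\ref{lmm:beat} provides a match with a smaller score. So Bob does not return $i$. This shows that the basic sketch solves the problem within the size \eqref{eq:size}.

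It remains to reduce the dimension. We use the Johnson--Lindenstrauss lemma for sign matrices with limited independence.

\begin{lemma}[{\cite[Theorem 2.2]{CW09}; see also \cite[Theorem 6]{KN10}}]\label{lmm:jl}
For $\gamma,\eta\in(0,1/2)$ there are $k=O(\gamma^{-2}\log(1/\eta))$ and $t=O(\log(1/\eta))$ with the following property. If $M\in\{-1,1\}^{k\times d}$ has $t$-wise independent uniform entries, then each $v\in\R^d$ satisfies $(1-\gamma)k\norm v^2\le\norm{Mv}^2\le(1+\gamma)k\norm v^2$ with probability at least $1-\eta$.
\end{lemma}

Such a matrix is specified by $O(t\log(kd))$ bits, using a random polynomial of degree less than $t$ over a field of characteristic $2$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\gamma=\epsilon/3$, $\eta=\delta/(2nq)$ and $L=\log(2n/\delta)$, so that $k=O(\epsilon^{-2}L)$ and $t=O(L)$. If $d\le k$, then \eqref{eq:size} already proves the theorem.

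Otherwise Alice sends the description of $M$ and the basic sketch of $Mx_1,\ldots,Mx_n\in\{-d\Phi,\ldots,d\Phi\}^k$, with accuracy $\gamma$ and failure probability $\delta/2$. Bob queries it with $My_1,\ldots,My_q$. With probability at least $1-\delta$, the basic sketch succeeds and the estimate of Lemma~\ref{lmm:jl} holds for all $nq$ vectors $y_j-x_i$. The approximation factor is then at most
\[
(1+\gamma)\sqrt{\frac{1+\gamma}{1-\gamma}}\le\frac{1+\gamma}{1-\gamma}\le1+\epsilon.
\]
By \eqref{eq:size}, the number of bits sent is
\[
O\big(n(\epsilon^{-2}L\log(1/\epsilon)+\log\log\Phi)+n\log\log d+L\log d\big).
\]
Since $u\log v\le v+u\log u$ for $u,v\ge1$, the last two terms are $O(d+n\log n+L\log L)$. Finally, $L\log L=O(n+\log(1/\delta)\log\log(1/\delta))$. \qed

\begin{thebibliography}{KNR99}\small
\bibitem[AM02]{AM02} S.~Arya and T.~Malamatos. Linear-size approximate Voronoi diagrams. SODA 2002.
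\bibitem[Cha02]{Cha02} M.~Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
\bibitem[CW09]{CW09} K.~Clarkson and D.~Woodruff. Numerical linear algebra in the streaming model. STOC 2009.
\bibitem[Har01]{Har01} S.~Har-Peled. A replacement for Voronoi diagrams of near linear size. FOCS 2001.
\bibitem[HM06]{HM06} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.} 35, 2006.
\bibitem[IRW17]{IRW17} P.~Indyk, I.~Razenshteyn and T.~Wagner. Practical data-dependent metric compression with provable guarantees. NeurIPS 2017.
\bibitem[IW17]{IW17} P.~Indyk and T.~Wagner. Near-optimal (Euclidean) metric compression. SODA 2017.
\bibitem[IW18]{IW18} P.~Indyk and T.~Wagner. Approximate nearest neighbors in limited space. COLT 2018. arXiv:1807.00112, whose numbering we use.
\bibitem[IW22]{IW22} P.~Indyk and T.~Wagner. Optimal (Euclidean) metric compression. \emph{SIAM J. Comput.} 51, 2022. arXiv:2110.03152.
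\bibitem[JL84]{JL84} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem[JW13]{JW13} T.~S.~Jayram and D.~Woodruff. Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. \emph{ACM Trans. Algorithms} 9, 2013.
\bibitem[KL04]{KL04} R.~Krauthgamer and J.~R.~Lee. Navigating nets: simple algorithms for proximity search. SODA 2004.
\bibitem[KN10]{KN10} D.~Kane and J.~Nelson. A derandomized sparse Johnson--Lindenstrauss transform. arXiv:1006.3585, 2010.
\bibitem[KNR99]{KNR99} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity} 8, 1999.
\bibitem[KR87]{KR87} R.~Karp and M.~Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM J. Res. Dev.} 31, 1987.
\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.} 39, 1991.
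\bibitem[RL09]{RL09} M.~Raginsky and S.~Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. NeurIPS 2009.
\bibitem[SSS06]{SSS06} Y.~Sabharwal, N.~Sharma and S.~Sen. Nearest neighbors search using point location in balls with applications to approximate Voronoi decompositions. \emph{J. Comput. System Sci.} 72, 2006.
\end{thebibliography}

\appendix

\section{Removing the Factor $\log(1/\epsilon)$}\label{sec:opt}

We prove Theorem~\ref{thm:opt}. Again every wrong answer is beaten at its own scale, but hashed cells give way to inner product estimates for the Gaussian kernel. Binary codes for this kernel appear in \cite{RL09}, and the idea of summing randomized estimates along a tree is taken from \cite{IW22}. We allow shared randomness until the last step.

\begin{lemma}[{\cite{KNR99}; see also \cite{Cha02}}]\label{lmm:ip}
Let $\rho,\beta>0$ and $\eta\in(0,1/2)$. With shared randomness, a vector $v$ of norm at most $\rho$ can be encoded in $O((\rho/\beta)^2\log(1/\eta))$ bits so that, for any unit vector $u$, the product $\ip uv$ can be estimated within $\beta$ with probability at least $1-\eta$.
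\end{lemma}
\begin{proof}
If $\beta\ge\rho$, store nothing and answer $0$. Otherwise append a coordinate to $v$ to make its norm $\rho$, and append $0$ to $u$. Then $\ip uv=\rho\cos\theta$, where $\theta$ is the angle between them. A random hyperplane through the origin separates them with probability $\theta/\pi$. Store the side of $v$ for $O((\rho/\beta)^2\log(1/\eta))$ independent hyperplanes. By Hoeffding's inequality this determines $\theta$ within $\beta/\rho$, with the required probability.
\end{proof}

\paragraph{The tree.}
Build the nets of Section~\ref{sec:nets} with $B=4$. Lemma~\ref{lmm:count} still holds, and $N_{-1}=X$. For $u\in X\setminus\{x_1\}$, let $\ell(u)$ be the highest level whose net contains $u$, and choose a parent $\pi(u)\in N_{\ell(u)+1}$ within distance $4^{\ell(u)+1}$ of $u$. For $0\le j\le h$, let $a_j(x)$ be the first point of $N_j$ on the path $x,\pi(x),\pi(\pi(x)),\ldots$. Levels strictly increase along this path, so $\norm{x-a_j(x)}\le\frac43\cdot4^j$.

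The Gaussian kernel is positive semidefinite. Hence the parties can fix unit vectors $\phi_j(z)$, for $z\in\{-\Phi,\ldots,\Phi\}^d$, such that
\[
\ip{\phi_j(z)}{\phi_j(z')}=\exp\big(-\norm{z-z'}^2/(2\cdot16^j)\big).
\]
From $1-e^{-\lambda}\le\lambda$ we get $\norm{\phi_j(z)-\phi_j(z')}\le4^{-j}\norm{z-z'}$.

\paragraph{The sketch.}
Let $\alpha=\epsilon/1500$ and $\eta=\delta/(16nq)$. Alice sends the levels, parents and crowded pairs, naming points by their indices. This takes $O(n(\log n+\log\log(d\Phi)))$ bits. She also encodes the following vectors by Lemma~\ref{lmm:ip}.
\begin{itemize}
\item For each crowded pair $(a,j)$ with $j\ge0$: the vector $\phi_j(a)$, with $\rho=1$, error $\alpha$ and failure probability $\eta$.
\item For each $u\ne x_1$ and each $i\ge0$ with $j=\ell(u)+1+i\le h$: the vector $\phi_j(u)-\phi_j(\pi(u))$, with $\rho=4^{-i}$, error $2^{-i}\alpha$ and failure probability $2^{-i}\eta$.
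\end{itemize}
The encodings take $O\big(n\alpha^{-2}\sum_{i\ge0}4^{-i}(i+\log(1/\eta))\big)=O(n\epsilon^{-2}\log(n/\delta))$ bits. Given $y$, Bob estimates the product of each vector with the corresponding $\phi_j(y)$. All estimates for all queries are within their errors, except with probability $q(6n+2n)\eta=\delta/2$. Assume that they are.

\paragraph{Query algorithm.}
Write $f_j(x)=\ip{\phi_j(x)}{\phi_j(y)}$. Summing along the path from $x$ to $a_j(x)$ estimates $f_j(x)-f_j(a_j(x))$ within $\sum_i2^{-i}\alpha=2\alpha$. Call $x,b\in X$ \emph{comparable at $j$} if $a_j(x)=a_j(b)$, or if both $(a_j(x),j)$ and $(a_j(b),j)$ are crowded. In either case Bob knows $f_j(a_j(x))-f_j(a_j(b))$ within $2\alpha$, and so can estimate $f_j(x)-f_j(b)$ within $6\alpha$. He discards $b$ if this estimate exceeds $6\alpha$ for some $j$ and some $x$ comparable with $b$ at $j$. He returns any remaining point.

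\paragraph{Proof of Theorem~\ref{thm:opt}.}
A true nearest neighbor $x^*$ maximizes every $f_j$ over $X$, so it is never discarded. Let $b$ be wrong, and put $T=\norm{y-b}\ge1$ and $D=\norm{y-x^*}$. Choose $0\le j\le h$ with $4^{j-1}<T\le4^j$. Then
\[
\norm{a_j(x^*)-a_j(b)}\le\big(2+\tfrac83\big)4^j<\tfrac12\cdot4^{j+3},
\]
so $x^*$ and $b$ are comparable at $j$. Also $T^2-D^2\ge T(T-D)>\epsilon T^2/2>\epsilon\,16^j/32$, which gives
\[
f_j(x^*)-f_j(b)\ge e^{-1/2}\,\frac{T^2-D^2}{2\cdot16^j}>\frac{e^{-1/2}\epsilon}{64}>12\alpha.
\]
Thus $b$ is discarded.

We remove the shared randomness by Newman's argument \cite{New91}. There are at most $I=(2\Phi+1)^{2nd}$ inputs. By Hoeffding's inequality and a union bound, there is a list of $O(\delta^{-2}\log I)$ outcomes of the shared randomness such that each input fails on at most a $\delta$ fraction of the list. Alice picks a random entry and sends its position, using $O(\log(nd/\delta)+\log\log\Phi)$ bits. Since $n\log\log d=O(n\log n+\log d)$, the total size is as claimed. \qed

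\section{Lower Bound for Small Failure Probability}\label{sec:lb}

We adapt the construction of \cite[Appendix B]{IW18}, so that a query tests a codeword instead of a single coordinate. The analogous dependence on $\delta$ for distance estimation is due to \cite{JW13}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Hoeffding's inequality, a vector in $\{-1,1\}^t$ has inner product more than $t/2$ with at most an $e^{-t/8}$ fraction of that cube. Greedy selection therefore gives a set $C\subset\{-1,1\}^t$ of size $2^{t/8}$ with pairwise inner products at most $t/2$. Fix $g\in\{0,1\}^{s^2t}$ with exactly $s^2t-\frac32st$ ones.

Choose arbitrary $c_{ij}\in C$ for $1\le i\le n/2$ and $1\le j\le s^2$. Alice's points are
\[
x_i=(c_{i1},\ldots,c_{is^2};\ 0;\ ni),\qquad z_i=(0;\ g;\ ni),
\]
where the three parts have lengths $s^2t$, $s^2t$ and $1$. For each $i,j$ and $c\in C$, consider the query $y$ with $sc$ in the $j$th block of the first part, $ni$ in the last coordinate, and zeros elsewhere. Then
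\[
\norm{y-z_i}^2=2s^2t-\tfrac32st,\qquad\norm{y-x_i}^2=2s^2t-2s\ip c{c_{ij}}.
\]
The second quantity equals $2s^2t-2st$ if $c=c_{ij}$, and is at least $2s^2t-st$ otherwise. In both cases the larger squared distance exceeds the smaller by a factor of at least $1+1/(4s)>(1+\epsilon)^2$. All other points are at distance at least $n$, whereas $\norm{y-z_i}<\sqrt n$. So the only valid answer is $x_i$ if $c=c_{ij}$, and $z_i$ otherwise.

There are $\frac n2s^22^{t/8}\le1/(2\delta)$ such queries. Running all of them on one sketch recovers every $c_{ij}$ with probability at least $1/2$. For some fixed choice of the random coins, recovery then succeeds on at least half of the $2^{ns^2t/16}$ inputs. These inputs have distinct sketches, so some sketch has $ns^2t/16-O(1)$ bits or more.
\end{proof}

\end{document}
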